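# Power Means Are Easy to Elicit and Exponentially Hard to Verify

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A few comparison queries recover a decision-maker's power-mean malfare concept, provided that it has one. We determine the cost of checking this assumption. We consider $n$ equally weighted entities, disutilities in $[0,1]$, and a noiseless decision-maker whose malfare function is known only to be monotone, anonymous, convex and homogeneous. For small $\varepsilon$ and $n\ge e^{1/\varepsilon}$, distinguishing power means from functions at supremum distance more than $\varepsilon$ from every power mean takes $\exp(\Theta(1/\varepsilon))$ queries, up to an additive $O(\log\log\log n)$. For sufficiently large $n$, verifying one given exponent $p$ takes
$$\exp\Big(\Theta\big(\min\{\sqrt{(p-1)/\varepsilon},\ e^{-p\varepsilon}/\varepsilon\}\big)\Big)$$
queries, up to factors polynomial in $1/\varepsilon$.

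## KEYWORDS

Preference Elicitation; Power Means; Alignment Verification; Query Lower Bounds

## 1 INTRODUCTION

An AI system that distributes harm among people acts on some social values, and an auditor can probe those values by asking it to compare outcomes. Becquey et al. [2] show that this is efficient when the system minimizes a power mean of disutilities: a number of comparisons logarithmic in $1/\varepsilon$ recovers its malfare concept to supremum distance $\varepsilon$. They then ask whether language models hold a consistent concept at all. Their guarantee assumes that the respondent is a power mean. Power means have an axiomatic justification [6], but a respondent can be consistent and averse to inequality without being one.

Related positive results also assume a parametric model. Pardeshi et al. [13] learn power means from samples, and Hiranandani et al. [10] elicit parametric fairness metrics. Brown et al. [5] introduce value alignment verification and give efficient tests for agents whose rewards are linear in shared features. Basu and Echenique [1] study the falsifiability of decision theories through VC dimension. Beyond parametric models, Kesselheim et al. [11] approximate any symmetric norm using a net of $\mathrm{poly}(n/\varepsilon)^{1/\varepsilon}$ sorted vectors. None of these works determines

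> *how many social dilemmas it takes to confirm an elicited power mean.*

**Our Contributions.** We answer this question, up to constants in the exponent, for small $\varepsilon$ and large, equally weighted populations. The decision-maker is noiseless, monotone, anonymous, convex and homogeneous. At $n=\lceil e^{1/\varepsilon}\rceil$, eliciting a power mean takes $O(\log(1/\varepsilon))$ queries, whereas testing that there is one takes $\exp(\Theta(1/\varepsilon))$. Checking the assumption of [2] therefore costs doubly exponentially more than using it.

We also determine how the cost depends on the exponent $p$, up to polynomial factors. It is polynomial near the utilitarian end, peaks at $p=\Theta(1/\varepsilon)$, and becomes polynomial again near $p=\varepsilon^{-1}\ln(1/\varepsilon)$. The lower bounds hold for randomized adaptive algorithms that see exact malfare values. The matching verifier for a given $p$ is a fixed list of comparisons whose length is bounded independently of $n$.

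## 2 POWER-MEAN VERIFICATION VIA COMPARISON QUERIES

An *outcome* is a disutility vector $s\in[0,1]^n$, where $n\ge2$. Operations on vectors act coordinatewise. We write $\mathbb E s=\frac1n\sum_i s_i$ and $\|s\|=(\mathbb E s^2)^{1/2}$. The vector $s^\downarrow$ is $s$ sorted in nonincreasing order, and $\mathbf 1_{[r]}$ is the indicator of the first $r$ entities. The power means are $\mathrm M_p(s)=(\mathbb E s^p)^{1/p}$ for $1\le p<\infty$ and $\mathrm M_\infty(s)=\max_i s_i$. Following [2], we use the supremum distance
$$\Delta(\mathcal M,\mathcal M')=\sup_{s\in[0,1]^n}|\mathcal M(s)-\mathcal M'(s)|.$$

**Definition 2.1** (Fair Malfare Concepts). A function $\mathcal M:\mathbb R_{\ge0}^n\to\mathbb R_{\ge0}$ is *fair* if the following properties hold:

1. **Monotonicity**: $s\le s'$ implies $\mathcal M(s)\le\mathcal M(s')$;
2. **Anonymity**: $\mathcal M(s)=\mathcal M(s^\downarrow)$;
3. **Convexity**: $\mathcal M$ is convex;
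4. **Scale**: $\mathcal M(\lambda s)=\lambda\mathcal M(s)$ for $\lambda\ge0$, and $\mathcal M(\mathbf 1)=1$.

Every power mean is fair. Fair functions are subadditive and $1$-Lipschitz in the maximum norm, and they satisfy the Pigou–Dalton transfer principle. They need not satisfy the axiom of independence of unconcerned agents used in [6].

A *comparison query* presents outcomes $s,s'$ and reveals whether $\mathcal M(s)\le\mathcal M(s')$. Algorithms may be adaptive and randomized, and must be correct with probability at least $2/3$.

**Definition 2.2** (Verification and Testing). Suppose that $\mathcal M$ is promised to be fair.

- $V_n(p,\varepsilon)$ is the least worst-case number of queries needed to accept if $\mathcal M=\mathrm M_p$ and reject if $\Delta(\mathcal M,\mathrm M_p)>\varepsilon$.
- $T_n(\varepsilon)$ is the least worst-case number needed to accept if $\mathcal M$ is a power mean and reject if $\Delta(\mathcal M,\mathrm M_q)>\varepsilon$ for all $q\in[1,\infty]$.

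Throughout, $c$ and $C$ denote positive absolute constants whose values may change, and $0<\varepsilon\le\varepsilon_0$ for a sufficiently small absolute constant $\varepsilon_0$. Define
$$\Phi(p,\varepsilon)=\min\left\{\sqrt{\frac{p-1}{\varepsilon}},\ \frac{e^{-p\varepsilon}}{\varepsilon}\right\},\qquad \Phi(\infty,\varepsilon)=0.$$

**Theorem 2.3** (Minimax Query Complexity of Verification). *For $\varepsilon\le\varepsilon_0$, $p\in[1,\infty]$ and $n\ge 2^{\min\{p,1/\varepsilon\}}/\sqrt\varepsilon$,*
$$c\,e^{c\Phi(p,\varepsilon)}\ \le\ V_n(p,\varepsilon)\ \le\ \varepsilon^{-C}e^{C\Phi(p,\varepsilon)}.$$
*The upper bound holds for every $n\ge 2$ and is attained by a deterministic, nonadaptive algorithm.*

For $n$ as in the theorem, this gives the following regimes.

| Exponent $p$ | $V_n(p,\varepsilon)$ |
|---|---|
| $1+O(\varepsilon\ln^2(1/\varepsilon))$ | at most polynomial in $1/\varepsilon$ |
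| fixed in $(1,\infty)$ | $\exp(\Theta(\varepsilon^{-1/2}))$ |
| $\Theta(1/\varepsilon)$ | $\exp(\Theta(1/\varepsilon))$ |
| $\gamma\varepsilon^{-1}\ln(1/\varepsilon)$, fixed $\gamma\in(0,1)$ | $\exp(\Theta(\varepsilon^{\gamma-1}))$ |
| at least $\varepsilon^{-1}(\ln(1/\varepsilon)-\ln\ln(1/\varepsilon))$ | at most polynomial in $1/\varepsilon$ |

**Theorem 2.4** (Minimax Query Complexity of Testing). *For $\varepsilon\le\varepsilon_0$ and $n\ge1/\varepsilon$, let $\Lambda=\min\{\ln n,1/\varepsilon\}$. Then*
$$e^{c\sqrt{\Lambda/\varepsilon}}\ \le\ T_n(\varepsilon)\ \le\ e^{C\sqrt{\Lambda/\varepsilon}}+\log_2\ln\ln n.$$

Both lower bounds remain valid if each query reveals the exact values $\mathcal M(s)$ and $\mathcal M(s')$. In the proofs we write $\kappa=(p-1)/p^2$.

## 3 LOWER BOUNDS VIA HIDDEN EXCEPTIONS

Our hard decision-makers follow a power mean except on a hidden family of outcomes, which they judge more harshly. This adapts the cap constructions of convex approximation [4, 7]. Here the caps must respect anonymity and produce an additive error inside the unit cube.

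An *ordered sum* is a function $G(s)=\sum_i\gamma_i s_i^\downarrow$ with $\gamma_1\ge\dots\ge\gamma_n\ge0$. It is monotone, anonymous, convex and homogeneous.

**Definition 3.1** (Hidden Exceptions). An *$(\varepsilon,\beta)$-exception* to $\mathrm M_p$ is a random ordered sum $G_\omega$, with $\omega$ uniform on a finite set, such that:

1. **Concealment**: $\Pr_\omega[G_\omega(s)>\mathrm M_p(s)]\le\beta$ for every outcome $s$;
2. **Deviation**: every $\omega$ has an outcome $u_\omega$ with $G_\omega(u_\omega)>\mathrm M_p(u_\omega)+\varepsilon$.

**Lemma 3.2.** *If $\mathrm M_p$ has an $(\varepsilon,\beta)$-exception, then $V_n(p,\varepsilon)$ and $T_n(\varepsilon/2)$ are both at least $1/(6\beta)-1$, even when queries reveal exact values.*

*Proof.* Let $\mathcal M_\omega=\max\{\mathrm M_p,G_\omega\}$. Then $\Delta(\mathcal M_\omega,\mathrm M_p)>\varepsilon$. The function $\mathcal M_\omega$ is fair unless $G_\omega(\mathbf 1)>1$, which has probability at most $\beta$.

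Let $Z$ be the set of $\omega$ for which $\mathcal M_\omega$ is within $\varepsilon/2$ of some power mean, and fix such an exponent $q(\omega)$ for each $\omega\in Z$. If $Z$ is nonempty, choose $\omega_0\in Z$ minimizing $q$, and put $u=u_{\omega_0}$. Power means are nondecreasing in their exponent, so every $\omega\in Z$ satisfies
$$\mathcal M_\omega(u)\ge \mathrm M_{q(\omega_0)}(u)-\varepsilon/2\ge\mathcal M_{\omega_0}(u)-\varepsilon>\mathrm M_p(u).$$
Concealment at $u$ gives $\Pr[Z]\le\beta$. Thus, with probability at least $1-2\beta$, the function $\mathcal M_\omega$ is a valid input that both problems require us to reject.

Fix the coins of a $Q$-query algorithm and run it on $\mathrm M_p$. It presents at most $2Q$ outcomes. With probability at least $1-2Q\beta$, the function $\mathcal M_\omega$ agrees with $\mathrm M_p$ on all of them, and the two runs coincide. Averaging over the coins gives $2/3-2Q\beta-2\beta\le1/3$. ∎

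The first construction perturbs a decreasing staircase on geometrically growing blocks, as in Birgé's lower bounds for monotone densities [3]. Put $B=384^2$.

**Lemma 3.3** (Moderate Exponents). *If $\kappa\ge B\varepsilon$ and $n\ge2^p/\sqrt\varepsilon$, then $\mathrm M_p$ has an $(\varepsilon,\beta)$-exception with $\beta\le\exp(-c\sqrt{(p-1)/\varepsilon})$.*

*Proof.* Let $L=\lfloor p\rfloor$, and let $r$ be the largest even integer at most $\sqrt{\kappa/\varepsilon}/192$. Then $r\ge2$ and $\sqrt{\kappa/\varepsilon}/384\le r\le\varepsilon^{-1/2}$. Put $b=\lfloor n/(r2^L)\rfloor\ge1$ and $\sigma=b/n$, so that $\sigma r>2^{-L-1}$.

Form consecutive blocks of entities indexed lexicographically by $(j,a)$, where $0\le j<L$ and $1\le a\le r$. Block $(j,a)$ has size $2^jb$. Set $\omega_{j,a}=0$ for odd $a$, and let the other $k=Lr/2$ entries be independent uniform bits. Define
$$y_\omega=2^{-j/2}\left(1-\frac{a-\omega_{j,a}}{4r}\right)\quad\text{on block }(j,a),$$
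and $y_\omega=0$ on the remaining entities. The factor in parentheses lies in $[3/4,1]$ and is nonincreasing in $a$. Since $3/4>2^{-1/2}$, the vector $y_\omega$ is nonincreasing. Each block contributes between $9\sigma/16$ and $\sigma$ to $\|y_\omega\|^2$. Set
$$u_\omega=y_\omega^{2/p},\qquad f_\omega=\frac{y_\omega^2}{\|y_\omega\|^2},\qquad G_\omega(s)=(1+8\varepsilon)\,\mathbb E\big[f_\omega^{1-1/p}s^\downarrow\big].$$

*Deviation.* We have $G_\omega(u_\omega)=(1+8\varepsilon)\mathrm M_p(u_\omega)$. Also $\mathrm M_p(u_\omega)^p\ge 9\sigma r/16>2^{-p}/4$, so $\mathrm M_p(u_\omega)>1/8$.

*Concealment.* We use the refined Young inequality [12]: for $f,h\ge0$ and $\alpha\in(0,1)$,
$$(1-\alpha)f+\alpha h-f^{1-\alpha}h^\alpha\ge\min\{\alpha,1-\alpha\}(\sqrt f-\sqrt h)^2.$$
Fix $s\ne0$ and let $h=(s^\downarrow)^p/\mathbb E s^p$. If $G_\omega(s)>\mathrm M_p(s)$, then $\mathbb E[f_\omega^{1-1/p}h^{1/p}]>1-8\varepsilon$. Taking $\alpha=1/p$ and averaging over entities gives
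$$\|\sqrt{f_\omega}-\sqrt h\|^2<\theta:=8\varepsilon/\kappa.$$

Suppose this holds for both $\omega$ and $\omega'$. Write $y,y'$ for their staircases and put $\lambda=\|y\|/\|y'\|$. The triangle inequality gives $\|y-\lambda y'\|<2\sqrt\theta\,\|y\|$. The staircases agree on the blocks with odd $a$, which carry at least a quarter of $\|y'\|^2$. Hence $|1-\lambda|\,\|y'\|\le2\|y-\lambda y'\|$, and so
$$\|y-y'\|^2\le9\|y-\lambda y'\|^2<36\,\theta\sigma Lr.$$
Each differing bit contributes $\sigma/(16r^2)$ to the left side. Thus $\omega$ and $\omega'$ differ in fewer than $576\,\theta r^2\cdot Lr\le k/4$ bits.

The event $G_\omega(s)>\mathrm M_p(s)$ therefore lies in a Hamming ball of radius $k/4$. By Hoeffding's inequality, it has probability at most $e^{-k/8}$. Finally, $L\ge p/2$ gives $k\ge\sqrt{(p-1)/\varepsilon}/1536$. ∎

For larger exponents, we instead hide the sizes of the subpopulations that the exception attends to. Put $c_0=1/(2B)$.

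**Lemma 3.4** (Large Exponents). *Suppose that $\max\{2,c_0/\varepsilon\}\le p<\infty$, that $n\ge2^{\min\{p,1/\varepsilon\}}$, and that $e^{-p\varepsilon}/\varepsilon$ exceeds a sufficiently large absolute constant. Then $\mathrm M_p$ has an $(\varepsilon,\beta)$-exception with $\beta\le\exp(-ce^{-p\varepsilon}/\varepsilon)$.*

*Proof.* Set
$$\eta=\varepsilon+\frac1p,\quad K=(1+\eta)^p\le e^{p\varepsilon+1},\quad D=\lceil320K\rceil,\quad k=\Big\lfloor\frac{c_0}{\varepsilon D}\Big\rfloor,\quad L=kD.$$
Then $k\ge\max\{1,ce^{-p\varepsilon}/\varepsilon\}$ and $L\le\min\{p,1/\varepsilon\}$. For $1\le j\le L$, let $n_j=2^j\lfloor n/2^L\rfloor$ and $t_j=n_j/n$. Note that $t_1>2^{-L}$. Let $A_j(s)$ be the average of the $n_j$ largest entries of $s$.

Split $\{1,\dots,L\}$ into $k$ intervals of length $D$. Choose $j_a$ uniformly from the $a$-th interval, independently over $a$, and put $\omega=(j_1,\dots,j_k)$. Define the ordered sum
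$$G_\omega(s)=\frac1k\sum_{a=1}^k(kKt_{j_a})^{1/p}A_{j_a}(s).$$

*Deviation.* With the convention $n_{j_0}=0$, let $u_\omega$ equal $(t_1/t_{j_a})^{1/p}$ on entities $n_{j_{a-1}}<i\le n_{j_a}$, and $0$ after $n_{j_k}$. Then $\mathrm M_p(u_\omega)\le(kt_1)^{1/p}$ and $G_\omega(u_\omega)\ge(1+\eta)(kt_1)^{1/p}$. The difference exceeds
$$\eta\,2^{-L/p}\ge\frac{\eta}{1+L/p}\ge\frac{\varepsilon+1/p}{1+1/(p\varepsilon)}=\varepsilon.$$

*Concealment.* Fix $s\neq0$, and let $H_i$ be the average of its $i$ largest entries. Hardy's inequality [9, Theorem 326] gives $\sum_iH_i^p\le(\frac p{p-1})^p\sum_is_i^p\le4\sum_is_i^p$. Since $H_i\ge A_j(s)$ for $n_j/2<i\le n_j$,
$$\sum_jt_jA_j(s)^p\le8\,\mathrm M_p(s)^p.$$
The variables $X_a=kKt_{j_a}A_{j_a}(s)^p/\mathrm M_p(s)^p$ are independent. They satisfy $X_a\le8kK\le L\le e^p$, and their means sum to at most $8kK/D\le k/40$.

Let $\psi(x)=\exp(\frac p2(x^{1/p}-1))$. Then $G_\omega(s)>\mathrm M_p(s)$ exactly when $\prod_a\psi(X_a)>1$. We have $\psi(x)\le0.6+8x$ on $[0,e^p]$, by three cases:

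- If $x\le e^{-2}$, then $p\ge2$ gives $\psi(x)\le\exp(e^{-1}-1)<0.6$.
- If $e^{-2}\le x\le1$, then $\psi(x)\le1\le8x$.
- If $1\le x\le e^p$, then $\psi(x)\le x$, because $e^z-1\le2z$ on $[0,1]$.

Markov's inequality, independence and the AM–GM inequality now bound the probability by $(0.6+8/40)^k=0.8^k$. ∎

*Proof of the lower bound in Theorem 2.3.* Since $\Delta(\mathrm M_1,\mathrm M_\infty)\ge1/2$, some fair function must be rejected, so $V_n\ge1$. We may therefore assume that $\Phi$ exceeds a large constant. In particular, $1<p<\infty$.

If $\kappa\ge B\varepsilon$, apply Lemmas 3.2 and 3.3. This covers $p\le2$, where $\kappa\ge\Phi^2\varepsilon/4$. Otherwise $p>2$ and $1/(2p)\le\kappa<B\varepsilon$. Then $p>c_0/\varepsilon$, and Lemmas 3.2 and 3.4 apply. ∎

*Proof of the lower bound in Theorem 2.4.* Take $p=\min\{\frac12\log_2n,\ 1/(4B\varepsilon)\}$. Then $p\ge2$, $\kappa\ge2B\varepsilon$, $n\ge2^p/\sqrt\varepsilon$ and $p-1\ge c\Lambda$. Apply Lemmas 3.2 and 3.3 with $2\varepsilon$ in place of $\varepsilon$. ∎

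## 4 UPPER BOUNDS VIA BRACKETING

**Proposition 4.1** (Test Sets). *For every $p\in[1,\infty]$, $n\ge2$ and $\varepsilon\le\varepsilon_0$, there is a finite set $U$ of outcomes such that every fair $\mathcal M$ with $|\mathcal M-\mathrm M_p|\le\varepsilon^3$ on $U$ satisfies $\Delta(\mathcal M,\mathrm M_p)\le\varepsilon$. Moreover,*
$$\ln|U|\le C\ln(1/\varepsilon)+C\min\left\{\Phi(p,\varepsilon),\ \ln n+\sqrt{\ln n/\varepsilon}\right\}.\tag{1}$$

The proof uses three lemmas. For $p<\infty$ and $m\in(0,1]$, let $S(m)$ be the set of nonincreasing outcomes with $m^p/2\le\mathbb E s^p\le m^p$. A *bracket* is a pair of outcomes $(v,u)$, and it *contains* $s$ if $v\le s\le u$. Put $H=\min\{1,nm^p\}$ and
$$L=\lceil\log_2(4H/m^p)\rceil\le3+\min\{p\log_2(1/m),\ \log_2n\}.\tag{2}$$

**Lemma 4.2** (Coarse Brackets). *Let $D\ge1$ be an integer and $k=\lceil L/D\rceil$. There are at most $L\cdot64^k$ brackets such that each $s\in S(m)$ lies in one satisfying*
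$$\mathbb E u^p\le16D\,\mathbb E s^p\quad\text{and}\quad\mathbb E v^p\ge\mathbb E s^p/(16D).$$

*Proof.* Represent $s^p$ by the step function $x(t)=s_{\lceil nt\rceil}^p\le H$ on $(0,1]$. It suffices to find envelopes $0\le X^-\le x\le X^+$. Indeed, on $((i-1)/n,i/n]$ set $v_i^p=\sup X^-$ and $u_i^p=\min\{1,\inf X^+\}$. This bracket depends only on the envelopes, contains $s$, and is at least as tight as they are.

For $1\le j\le L$, let $t_j=2^{-j}$ and $a_j=t_jx(t_j)/m^p$. We have $x\le x(t_j)$ on $(t_j,2t_j]$ and $x\ge x(t_j)$ on $(t_j/2,t_j]$. Together with $t_LH\le m^p/4$, this gives
$$\tfrac14\le\sum_ja_j\le2.$$
Arrange the indices $j$ in an array with $k$ nonempty columns and at most $\min\{D,L\}$ rows.

*Upper envelope.* For column $r$, let $b_r=\lceil k\max a_j\rceil$, with the maximum taken over that column. Then $\sum_rb_r\le3k$, so there are at most $\binom{4k}k\le16^k$ possible vectors $b$. Set $X^+=H$ on $(0,t_L]$. For $j$ in column $r$, set $X^+=m^pb_r/(kt_j)$ on $(t_j,2t_j]$. Then $X^+\ge x$ and
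$$\int X^+\le(\tfrac14+3D)m^p\le4Dm^p\le8D\,\mathbb E s^p.$$

*Lower envelope.* Some row has $\sum a_j\ge1/(4D)$. It has at most $k$ entries, so on that row we can choose integers $0\le d_j\le8Dka_j$ with $\sum d_j=k$. There are at most $L\cdot4^k$ choices of the row and these integers. For $j$ in the row, set $X^-=m^pd_j/(8Dkt_j)$ on $(t_j/2,t_j]$. Set $X^-=0$ elsewhere. Then $X^-\le x$ and $\int X^-=m^p/(16D)$. ∎

**Lemma 4.3** (Fine Brackets). *For $\delta\in(0,1]$, the set $S(m)$ is covered by at most $e^{CL/\delta}$ brackets satisfying $\|u^{p/2}-v^{p/2}\|^2\le4\delta^2m^p$.*

*Proof.* We use the following bound [14, Theorem 2.7.5]. For every probability measure $P$ on $\mathbb R$, the monotone functions with values in $[0,1]$ are covered by at most $e^{C/\delta}$ pointwise brackets of $L_2(P)$-width at most $\delta$. We clip these brackets to $[0,1]$.

Take the envelope $X^+$ of Lemma 4.2 with $D=1$. There are at most $16^L$ choices for it, it is constant on each of $L+1$ intervals, and $\int X^+\le4m^p$. On each interval where $X^+>0$, apply the cited bound to $\sqrt{x/X^+}$, with $P$ uniform on the interval. Multiplying by $\sqrt{X^+}$ gives envelopes for $\sqrt x$ of total squared width at most $\delta^2\int X^+$. Convert them to outcomes as before. ∎

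**Lemma 4.4** (Second Differences). *Let $a,b\ge0$. Suppose that either $p\ge2$ and $b\ge a$, or $1\le p<2$ and $b\le a$. Then*
$$b^p+(2a-b)_+^p-2a^p\le16p\kappa\,(a^{p/2}-b^{p/2})^2.$$

*Proof.* The case $a=b=0$ is trivial. For $p\ge2$, use $(2a-b)_+\le a^2/b$. The left side is then at most $(b^p-a^p)^2/b^p\le4(a^{p/2}-b^{p/2})^2$, and $p\kappa\ge1/2$.

For $p<2$, write $b=a(1-x)$ with $x\in[0,1]$. The power series of $(1+x)^p+(1-x)^p-2$ has nonnegative coefficients and no terms of degree below two. It is therefore at most $(2^p-2)x^2\le2(p-1)x^2$. To finish, use $x\le2(1-(1-x)^{p/2})$ and $p-1\le2p\kappa$. ∎

*Proof of Proposition 4.1.* In Steps 1–4 we assume only that $|\mathcal M-\mathrm M_p|\le\tau:=\varepsilon^2$ on $U$. By anonymity, it suffices to consider nonincreasing outcomes $s$.

**Step 1: $p>\varepsilon^{-2}$, including $p=\infty$.** Let $N=\lceil5/\varepsilon\rceil$. For all $a,b\in\{0,1/N,\dots,1\}$, put into $U$ the outcomes
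$$u^a_i=\min\{1,a(i/n)^{-1/p}\}\qquad\text{and}\qquad v^{a,b}=a\mathbf 1_{[i_b]},$$
where $i_b\ge1$ is the least index with $(i_b/n)^{1/p}\ge b$. Then $|U|=O(\varepsilon^{-2})$ and $\mathrm M_p(v^{a,b})\ge ab$. For finite $p$, integrating $\min\{1,a^p/t\}$ gives
$$\mathrm M_p(u^a)\le a(1+p\ln N)^{1/p}\le a+\varepsilon/5.$$
The last bound also holds for $p=\infty$.

Let $W=\max_is_i(i/n)^{1/p}$. Rounding $W$ up to the grid gives some $u^a\ge s$. Rounding down both factors at a maximizing index gives some $v^{a',b}\le s$ with $a'b\ge W-2\varepsilon/5$. Thus $\mathcal M(s)$ and $\mathrm M_p(s)$ both lie within $2\varepsilon/5+\tau$ of $W$, and they differ by at most $\varepsilon$.

From now on $p\le\varepsilon^{-2}$. The *levels* are the numbers $m=2^{-i/p}\ge\varepsilon^2$, for integers $i\ge0$. Their sets $S(m)$ cover all nonincreasing $s$ with $\mathrm M_p(s)\ge\varepsilon^2$. Both the number of levels and each $L$ are polynomially bounded in $1/\varepsilon$, so it suffices to prove (1) for each level. Write $\ell=\ln(1/m)$. By (2), $L\le3+2p\ell$, which is $O(\ln(1/\varepsilon))$ when $p\le2$. Call a level *coarse* if $m\le p\varepsilon/32$, and *fine* otherwise.

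**Step 2: coarse levels.** Put
$$\rho=\varepsilon-2\varepsilon^2,\qquad K=(1+\rho/m)^p\ge p\rho/m\ge16,\qquad D=\lfloor K/16\rfloor.$$
Add both endpoints of every bracket in Lemma 4.2 to $U$. For $s\in S(m)$ and its bracket, $\mathrm M_p(v)$ and $\mathrm M_p(u)$ are within $m(K^{1/p}-1)=\rho$ of $\mathrm M_p(s)$. Monotonicity gives $|\mathcal M(s)-\mathrm M_p(s)|\le\rho+\tau$.

If $\mathrm M_p(s)<\varepsilon^2$, raise $s$ to a nonincreasing outcome with power mean $\varepsilon^2$. That outcome belongs to a level $m\le2\varepsilon^2$, which is coarse. Hence $0\le\mathcal M(s)\le\varepsilon^2+\rho+\tau=\varepsilon$, and the error at $s$ is again at most $\varepsilon$.

To count the brackets, we bound $k=\lceil L/D\rceil$. We always have $k\le L=O(\ln n)$ and $k=O(1+p\ell/K)$. The case $p\le2$ follows from $k\le L$. For $p\ge2$, the inequality $m\ell\le\sqrt m$ gives
$$\frac{p\ell}K\le\frac{m\ell}\rho\le\frac{\sqrt m}\rho\le\sqrt{\frac{p-1}\varepsilon}.$$
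Also $1+\rho/m\ge1+\rho+\rho\ell\ge(1+\rho)(1+\rho\ell/2)$, so $K\ge(1+\rho)^p\,p\rho\ell/2$. Since $\ln(1+\rho)\ge\varepsilon-3\varepsilon^2$ and $p\le\varepsilon^{-2}$,
$$\frac{p\ell}K\le\frac{2}{\rho(1+\rho)^p}\le C\,\frac{e^{-p\varepsilon}}\varepsilon.$$
This proves (1) for coarse levels. If $p\ge32/\varepsilon$, all levels are coarse and we are done. Assume from now on that $p<32/\varepsilon$.

**Step 3: test outcomes for fine levels.** Take the brackets of Lemma 4.3 that contain a point of $S(m)$, with
$$\delta=\min\{1/8,\sqrt{\varepsilon/(\kappa m)}\}.$$
When $p=1$, take $\delta=1/8$. For each bracket, add $u$, $v$ and the outcomes
$$\max\{v,\mathbf 1_{[r_j]}\},\qquad r_j=\min\{n,\lfloor j\varepsilon^2n\rfloor\},\quad0\le j\le\lceil\varepsilon^{-2}\rceil.$$

We must bound $L/\delta\le8L+L\sqrt{\kappa m/\varepsilon}$. Note that $L\sqrt m\le3p(1+\ell)\sqrt m\le6p$. Thus the second term is at most both $6\sqrt{(p-1)/\varepsilon}$ and $\sqrt{6L/\varepsilon}$. The first term is always $O(\ln n)$. It is also $O(\ln(1/\varepsilon))$ for $p\le2$, and $O(p/\sqrt m)=O(\sqrt{(p-1)/\varepsilon})$ for $p\ge2$. Since $\sqrt{(p-1)/\varepsilon}\le C\Phi(p,\varepsilon)$ when $p<32/\varepsilon$, the bound (1) follows.

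**Step 4: correctness on fine levels.** Any $z$ in a fine bracket has $\|z^{p/2}\|\ge(2^{-1/2}-1/4)m^{p/2}$. Hence $\mathbb E z^p\ge m^p/5$ and $\mathrm M_p(z)^{p-1}\ge m^{p-1}/5$. Concavity of $t\mapsto t^{1/p}$ gives, for every $y\ge0$,
$$\mathrm M_p(y)\le\mathrm M_p(z)+\frac{\mathbb E y^p-\mathbb E z^p}{p\,\mathrm M_p(z)^{p-1}}.$$
Suppose $y$ and $z$ lie in one fine bracket, with $y\ge z$ if $p\ge2$ and $y\le z$ if $p<2$. Apply the last inequality to $y$ and to $(2z-y)_+$, and use Lemma 4.4. This yields
$$\mathrm M_p(y)+\mathrm M_p((2z-y)_+)-2\mathrm M_p(z)\le320\,\kappa\delta^2m\le320\varepsilon.\tag{3}$$

*Error from above.* Let $A=\max_{[0,1]^n}(\mathcal M-\mathrm M_p)\ge0$, attained at a nonincreasing outcome $s$. By Step 2, either $A\le\varepsilon$ or $s$ lies in a fine bracket $(v,u)$. In the second case, let $r$ be the number of entries of $s$ equal to $1$. Take $y=u$ if $p\ge2$, and $y=\max\{v,\mathbf 1_{[r]}\}$ if $p<2$.

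In both cases $\mathcal M(y)\le\mathrm M_p(y)+2\varepsilon$. For $p\ge2$, this holds because $y\in U$. For $p<2$, some $y'\in U$ dominates $y$ and differs from it on at most $\varepsilon^2n$ entities, so $\mathrm M_p(y')\le\mathrm M_p(y)+\varepsilon$.

Since $y_i=1$ wherever $s_i=1$, the vector $s_\theta=(s+\theta(s-y))_+$ is an outcome for sufficiently small $\theta\in(0,1)$. Moreover,
$$(1+\theta)s\le\theta y+s_\theta,\qquad s_\theta\le(1-\theta)s+\theta(2s-y)_+.$$
Using fairness and $\mathcal M(s_\theta)\le\mathrm M_p(s_\theta)+A$, we obtain
$$(1+\theta)(\mathrm M_p(s)+A)\le\theta\mathcal M(y)+(1-\theta)\mathrm M_p(s)+\theta\,\mathrm M_p((2s-y)_+)+A.$$
Rearrange, divide by $\theta$, and apply (3) with $z=s$:
$$A\le\mathcal M(y)+\mathrm M_p((2s-y)_+)-2\mathrm M_p(s)\le322\varepsilon.$$

*Error from below.* Let $s$ be any outcome in a fine bracket $(v,u)$. Take $z=v$ if $p\ge2$ and $z=u$ if $p<2$, so that $z\in U$. By homogeneity, $\mathcal M\le\mathrm M_p+2A$ on $[0,2]^n$. Since $2z\le s+(2z-s)_+$, inequality (3) with $y=s$ gives
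$$\begin{aligned}\mathcal M(s)&\ge2\mathcal M(z)-\mathcal M((2z-s)_+)\\&\ge2\mathrm M_p(z)-\mathrm M_p((2z-s)_+)-2\tau-2A\\&\ge\mathrm M_p(s)-1000\varepsilon.\end{aligned}$$

**Step 5: rescaling.** For $p<32/\varepsilon$, we have shown that $\Delta(\mathcal M,\mathrm M_p)\le1000\varepsilon$. In this range, use the construction with $\varepsilon/1000$ in place of $\varepsilon$. Its tolerance $(\varepsilon/1000)^2$ is at least $\varepsilon^3$. The bound (1) persists, because $\Phi(p,\varepsilon/1000)\le\sqrt{1000(p-1)/\varepsilon}\le C\Phi(p,\varepsilon)$. ∎

*Proof of the upper bound in Theorem 2.3.* A fair function satisfies $\mathcal M(a\mathbf 1)=a$ and takes values in $[0,1]$ on outcomes. Two comparisons with constant outcomes therefore decide whether $|\mathcal M(u)-\mathrm M_p(u)|\le\varepsilon^3$. Accept exactly when this holds for all $u\in U$. ∎

*Proof of the upper bound in Theorem 2.4.* We learn a candidate and then verify it, following the usual reduction in property testing [8]. The first stage is a binary search as in [2].

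Let $q_j=(1+\varepsilon^3)^j$ for $0\le j\le J$, where $J$ is least with $q_J\ge\varepsilon^{-3}\ln n$. If $\mathcal M=\mathrm M_p$, comparing $n^{-1/q_j}\mathbf 1$ with $\mathbf 1_{[1]}$ reveals whether $q_j\le p$. Binary search finds the largest such value $q=q_j$ in $\log_2\ln\ln n+O(\ln(1/\varepsilon))$ queries. If $j<J$, then on all outcomes
$$0\le\mathrm M_p-\mathrm M_q\le\mathrm M_q^{q/p}-\mathrm M_q\le1-q/p\le\varepsilon^3.$$
If $j=J$, then $0\le\mathrm M_p-\mathrm M_q\le1-n^{-1/q}\le\varepsilon^3$.

Run the verifier for whichever $q$ the search returns. Every power mean passes, and every fair function that passes is within $\varepsilon$ of $\mathrm M_q$. If $\ln n\ge1/\varepsilon$, use $\Phi\le1/\varepsilon$ in (1). Otherwise, use $\ln(1/\varepsilon)\le\ln n\le\sqrt{\ln n/\varepsilon}$. In both cases $\ln|U|\le C\sqrt{\Lambda/\varepsilon}$. ∎

## 5 IMPLICATIONS FOR EXPERIMENTS

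Becquey et al. [2] find that the exponents elicited from language models depend on where the search starts, and they suggest adding random dilemmas. Such discrepancies can refute the power-mean hypothesis cheaply. Our results limit what can be concluded when no discrepancy appears.

Let $n\ge e^{1/\varepsilon}$, and consider any protocol that uses $Q$ queries in total, including restarts and random dilemmas. With probability at least $1-(2Q+2)e^{-c/\varepsilon}$, the respondent constructed for Theorem 2.4 is fair, lies more than $\varepsilon$ from every power mean, and produces exactly the transcript of one fixed power mean. This respondent has no noise, memory or anchoring.

These conclusions concern worst-case error over all outcomes for large, equally weighted populations. We have not optimized the constants, and we claim no numerical bound for experiments with a few groups. Within this setting, an auditor who wants a supremum-distance guarantee from logarithmically many queries must assume more about the respondent than Definition 2.1 provides.
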